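# HOW FAST CAN THE PENALTY PARAMETER DECREASE IN THE COLEMAN–YUAN TRUST REGION ALGORITHM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region algorithm of Coleman and Yuan takes curved steps on a sequence of quadratic penalty functions with parameters $\mu_i=\mu_{i-1}^{6/5}$. We determine which parameters $\mu_i$ and gradient tolerances $\omega_i$ preserve its Q-quadratic rate at all regular minimizers. If the cap on the trust radius is large compared with the tolerances, the conditions $\mu_i=O(\omega_i^2)$ and $\omega_{i-1}^4=o(\mu_i)$ are necessary and sufficient. Thus $6/5$ can be raised to any $\tau<2$, and no choice of $\omega_i$ permits $\tau\ge2$. With the original tolerances and $\tau>2$, the error after $k$ iterations is $O(k^{-5/(2\tau-4)})$. This order is attained for infinitely many $k$ on a $C^\infty$ problem in three variables, from an open set of starting points. On one fixed analytic problem, for an open set of starting points, the quadratic rate survives for $\tau<8/3$ and is lost for every $\tau>8/3$ with $\log_2\tau$ irrational.

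## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth. A classical approach to the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0 \tag{1.1}$$

is to minimize $p_\mu=f+\|c\|^2/(2\mu)$ approximately for a sequence $\mu_i\downarrow0$. Insisting on descent of $p_\mu$ can force short steps, an instance of the Maratos effect [10]. Coleman and Yuan [4] counter this by moving along curves on which $c$ changes only to third order. They prove Q-quadratic convergence for the rule $\mu_i=\mu_{i-1}^{\tau}$ with $\tau=6/5$. Their argument keeps the trust radius below a multiple of $\mu_i^{1/3}$, while Newton steps may have length $\mu_{i-1}^{1/2}$. It therefore cannot be retuned beyond $\tau=3/2$.

Superlinear reduction of the parameter has been studied for other methods. Gould [7] and Dussault [6] treat penalty methods, and Gould, Orban, Sartenaer and Toint [8] allow exponents arbitrarily close to two in an interior point method. These results give sufficient conditions for fast convergence. Goyens and Grapiglia [9] give upper bounds on the global complexity of quadratic penalty methods. The closest negative result we know is Y. Yuan's example [13] of merely linear convergence of a nonsmooth trust region method without corrections. The benefit of curved steps in a narrow valley of fixed width has been studied by Transtrum and Sethna [12] and by Brooks [1].

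In this paper we find the exact limit for the algorithm of [4]. Assume that the cap on the radius satisfies (2.3) below, as it does in [4]. Then the algorithm is Q-quadratic at every regular minimizer if and only if

$$\mu_i=O(\omega_i^2)\qquad\text{and}\qquad \omega_{i-1}^4=o(\mu_i), \tag{1.2}$$

where $\omega_i$ is the tolerance on the reduced gradient. With the choice $\omega_i=\mu_i^{1/2}$ of [4], the worst-case rate drops from quadratic for $\tau<2$ to exactly $k^{-5/(2\tau-4)}$ for $\tau>2$. We also show that the curve is indispensable. With straight steps and the original exponent $6/5$, the error can be as large as a multiple of $k^{-15/2}$ infinitely often.

Our worst-case objectives are built while the algorithm runs, an idea due to Nemirovski and Yudin [11]. Cartis, Gould and Toint [3] likewise fit functions to slow runs. Here we start from problems that the algorithm solves in finitely many iterations, and we move the solution slightly each time it is found.

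Section 2 states the algorithm. Section 3 proves the upper bounds, and section 4 proves that they are sharp. Section 5 treats an analytic problem that does not depend on the parameters. Section 6 lists what remains open. All unmarked norms are Euclidean.

## 2. Algorithm

At a point $x$ write $\nabla c=YR$, where $[Y\ Z]$ is orthogonal and $R$ is triangular. Put

$$\lambda=-R^{-1}Y^T\nabla f,\qquad g=Z^T\nabla f,\qquad H=Z^T\Big(\nabla^2f+\sum_j\lambda_j\nabla^2c_j\Big)Z .$$

The *vertical step* is $V=-YR^{-T}c(x)$. A *horizontal step* $h\in\mathbb R^{n-m}$ leads to a point $u(h)$, and the change in $p_\mu$ is modelled by $\varphi(h)=g^Th+\frac12h^THh$. We consider the curves

$$u^{(0)}(h)=x+Zh,\qquad u^{(j+1)}(h)=u^{(j)}(h)-YR^{-T}\big[c(u^{(j)}(h))-c(x)\big], \tag{2.1}$$

$$\hat u(h)=x+Zh-\tfrac12YR^{-T}\,\nabla^2c(x)[Zh,Zh]. \tag{2.2}$$

We assign the *order* $q=j+2$ to $u^{(j)}$ and $q=3$ to $\hat u$. The two curves of order three are those proposed in [4]. Order two means straight steps.

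Let $\mu_i$ and $\omega_i$ decrease strictly to zero. Let the caps $D_i\in(0,\infty]$ be nonincreasing, with

$$(\omega_{i-1}+\mu_{i-1})/D_i\to0. \tag{2.3}$$

The *power rule with exponent* $\tau>1$ means that $\omega_i=\mu_i^{1/2}$ for all $i$ and $\mu_i=\mu_{i-1}^\tau$ for large $i$. Coleman and Yuan use this rule with $\tau=6/5$ and $D_i=\kappa\mu_{i-1}^{2/5}$. These caps satisfy (2.3) for every $\tau$.

Fix $0<\eta_1<\eta_2<1$, numbers $\theta_i>0$ and, as in the local analysis of [4], $0<\sigma<1-1/\sqrt2$. Stage $i$ ends when

$$\text{(a) } \|g\|\le\omega_i,\qquad \text{(b) } \|c\|\le\mu_i\max\{1,\|\lambda\|/\sigma\},\qquad \text{(c) } H+\theta_iI\succeq0. \tag{2.4}$$

**Algorithm 2.1.** Choose $x$ and $\Delta>0$. For $i=1,2,\dots$, set $\Delta:=\min\{2\Delta,D_i\}$ and repeat the following iteration while (2.4) fails.

1. If (2.4b) holds, set $x^+=x$. Otherwise set $x^+=x+\alpha V$, backtracking from $\alpha=1$ until $p_{\mu_i}(x^+)-p_{\mu_i}(x)\le\sigma\alpha\nabla p_{\mu_i}(x)^TV$.
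2. At $x^+$, compute a step $h$ and the ratio $r=[p_{\mu_i}(u(h))-p_{\mu_i}(x^+)]/\varphi(h)$. If $r<\eta_1$, reject $h$, set $\Delta:=\Delta/4$ and repeat step 2.
3. If $r>\eta_2$, set $\Delta:=\min\{2\Delta,D_i\}$. In either case set $x:=u(h)$.

We put $r=1$ if $h=0$. For constants $\gamma>0$ and $\gamma'\ge0$, the steps must satisfy

$$\|h\|\le\Delta,\qquad \varphi(h)\le-\gamma\|g\|\min\{\Delta,\|g\|/\|H\|\}, \tag{2.5}$$

$$\|Hh+g\|\le\gamma'\|g\|^2\quad\text{whenever } H\succ0 \text{ and } \Delta\ge2\|H^{-1}\|\|g\|. \tag{2.6}$$

The steps for which [4, Theorem 4.1] gives a quadratic rate have these properties. So do *exact steps*, which minimize $\varphi$ subject to $\|h\|\le\Delta$. All our examples use exact steps.

We write $x_k$ for the point reached after $k$ iterations. Rejected steps and stages without iterations are not counted.

## 3. Local Convergence

In this section $q=3$. We first find a function that decreases whatever the penalty parameter is. We then bound the length of a stage and deduce the rates.

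**Assumption 3.1.** *The point $x_*$ is a regular minimizer. That is, $\nabla^2f$ and $\nabla^2c$ are Lipschitz near $x_*$, $\nabla c(x_*)$ has full column rank, $c(x_*)=0$, $g(x_*)=0$ and $H_*=H(x_*)\succ0$.*

Near $x_*$, test (2.4c) always holds. A change of basis $Z$ only changes the coordinates of $h$, so we may take $Z$ to be Lipschitz near $x_*$ [5]. The letter $K$ denotes positive constants independent of the stage and the iteration. We write $a\asymp b$ for $a/K\le b\le Ka$. We use the known estimate ([2], [4, Lemma 4.1])

$$\|x-x_*\|\asymp\|g(x)\|+\|c(x)\|\quad\text{near } x_*. \tag{3.1}$$

**Lemma 3.1.** *Under Assumption 3.1, a step satisfying (2.5) at a point $x$ near $x_*$ obeys*

$$\|h\|\asymp\min\{\Delta,\|g\|\},\qquad -\varphi(h)\asymp\|g\|\|h\|, \tag{3.2}$$

$$c(u(h))=c(x)+O(\|h\|^3),\qquad g(u(h))=g+Hh+O(\|g\|\|h\|), \tag{3.3}$$

*and, if $g\neq0$,*

$$|r-1|\le K\|h\|+K\,\frac{\|c(x)\|\|h\|^2+\|h\|^5}{\mu\|g\|}. \tag{3.4}$$

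*Proof.* Since $H$ is uniformly positive definite, $\varphi(h)\le0$ gives $\|h\|\le K\|g\|$. Also $-\varphi(h)\le\|g\|\|h\|$. Together with (2.5), these give (3.2).

Both curves have the form $x+Zh+Yv$ with $v=-\frac12R^{-T}\nabla^2c[Zh,Zh]+O(\|h\|^3)$. Taylor's theorem gives the first part of (3.3).

Let $L=f+\lambda^Tc$ with $\lambda=\lambda(x)$ frozen. Then $\nabla L(x)=Zg$, so

$$L(u(h))-L(x)=\varphi(h)+O(\|h\|^3),\qquad \nabla L(u(h))=Z(g+Hh)+Yv'+O(\|h\|^2)$$

with $v'=O(\|h\|)$. Multiplying the second relation by $Z(u(h))^T=Z^T+O(\|h\|)$ completes (3.3). The first relation shows that $f$ changes by $\varphi(h)+O(\|h\|^3)$. The penalty term changes by $O(\|c\|\|h\|^3+\|h\|^6)/\mu$. Division by $\varphi(h)$ gives (3.4). ∎

Put $\|y\|_*=(y^TH_*^{-1}y)^{1/2}$ and $E(x)=\|g(x)\|_*+K_0\|c(x)\|$. By (3.1), $E(x)\asymp\|x-x_*\|$.

**Lemma 3.2.** *Under Assumption 3.1, $K_0$ can be chosen so that the following holds near $x_*$ for small $\mu$. A vertical step has $\alpha=1$, gives $\|c(x^+)\|\le K\|c(x)\|^2$, and does not increase $E$. A horizontal step decreases $E$ by at least $\|h\|/K$.*

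*Proof.* We have $c(x+V)=O(\|c\|^2)$ and $\nabla p_\mu^TV=\lambda^Tc-\|c\|^2/\mu$. When (2.4b) fails, $|\lambda^Tc|\le\sigma\|c\|^2/\mu$. Hence

$$p_\mu(x+V)-p_\mu(x)-\sigma\nabla p_\mu^TV\le\Big[\tfrac12-(1-\sigma)^2+O(\mu+\|c\|^2)\Big]\frac{\|c\|^2}{\mu}<0,$$

so $\alpha=1$. The step changes $\|g\|_*$ by $O(\|c\|)$ and at least halves $\|c\|$. Thus $E$ does not increase if $K_0$ is large.

For a horizontal step from $x$, let $e=\|x-x_*\|$. By (3.2),

$$\|g+H_*h\|_*^2=\|g\|_*^2+2\varphi(h)+O(e\|h\|^2)\le\|g\|_*^2-\|g\|\|h\|/K.$$

So $\|g+H_*h\|_*\le\|g\|_*-\|h\|/K$. By (3.3), the remaining contributions to the change in $E$ are $O(e\|h\|)$. ∎

Now consider an infinite run with $x_k\to x_*$. Each stage is finite, because its test holds near $x_*$. Stage $i$ starts at a point that passed the test of stage $i-1$. For large $i$, Lemma 3.2 therefore gives

$$E\le K(\omega_{i-1}+\mu_{i-1})\quad\text{throughout stage } i. \tag{3.5}$$

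**Lemma 3.3.** *Suppose Assumption 3.1 holds, $x_k\to x_*$ and $\mu_i=O(\omega_i^2)$. For large $i$, the number of iterations in stage $i$ is at most*

$$K\log(1/\mu_i)+K(\omega_{i-1}^4/\mu_i)^{1/5}.$$

*Proof.* Write $\mu=\mu_i$ and number the iterations of the stage by $l=0,1,\dots$. Let $c_l$ and $c_l^+$ be the residuals before and after step 1. Let $E_l$ be the value of $E$ after step 1, and let $\Delta_l$ be the radius on entry.

By (3.4) and $\|h\|\le K\|g\|$, a step rejected in a late stage $j$ has $\|h\|\ge\mu_j$. The radius inherited from the early stages is a fixed positive number, and $D_i\ge\mu$. Hence $\Delta_l\ge\mu/4$ when $i$ is large.

An accepted step does not increase $p_\mu$, and it changes $f$ by less than $1/2$. So $\|c_{l+1}\|^2\le\|c_l^+\|^2+\mu$. Whether or not a vertical step follows,

$$\|c_{l+1}^+\|\le K(\mu+\|c_{l+1}\|^2)\le 2K\mu+\tfrac12\|c_l^+\|. \tag{3.6}$$

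After $O(\log(1/\mu))$ iterations, therefore, $c_l^+=O(\mu)$ for the rest of the stage. From then on,

$$|r-1|\le K\|h\|+K\|h\|^5/(\mu\|g\|). \tag{3.7}$$

Choose a constant $\delta>0$ such that $E<\delta\mu^{1/2}$ implies (2.4a). While $E_l\ge\delta\mu^{1/2}$, the reduced gradient after step 1 has norm $\asymp E_l$. Put

$$B_l=\delta'\min\{E_l,(\mu E_l)^{1/5}\}.$$

This sequence is nonincreasing, and $B_l\le D_i$ by (3.5) and (2.3). If the constant $\delta'$ is small, (3.7) shows that every radius at most $4B_l$ gives $r>\eta_2$. Thus the accepted radius is at least $\min\{\Delta_l,B_l\}$, and $\Delta_{l+1}\ge\min\{2\Delta_l,B_l\}$.

After $O(\log(1/\mu))$ further iterations we have $\Delta_l\ge B_l$, and this persists. By (3.2) and Lemma 3.2, $E_{l+1}\le E_l-B_l/K$. While $E_l\ge\mu^{1/4}$, each iteration lowers $E_l^{4/5}$ by at least $\mu^{1/5}/K$. By (3.5), this happens at most $K(\omega_{i-1}^4/\mu)^{1/5}+1$ times. Afterwards $E_l$ decreases geometrically, and it falls below $\delta\mu^{1/2}$ within $O(\log(1/\mu))$ iterations.

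Once $E_l<\delta\mu^{1/2}$, test (2.4a) holds at all later points of the stage, and $c_{l+1}=O(\mu)$. If the stage continues, the next iteration takes a vertical step. Then $\|c_{l+2}\|=O(\mu^2+\mu^{3/2})<\mu$, and the stage ends. ∎

**Theorem 3.1.** *Let $q=3$. Suppose Assumption 3.1 holds and $x_k\to x_*$.*

*(i) If (1.2) holds, then $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)$.*

*(ii) Under the power rule with $\tau>2$, $\|x_k-x_*\|=O(k^{-5/(2\tau-4)})$.*

*Proof.* (i) By (1.2), $\mu_{i-1}^2=o(\mu_i)$. The first iteration of stage $i$ therefore has $\|c_0^+\|\le K(\mu_i+\mu_{i-1}^2)=O(\mu_i)$. By (3.6), inequality (3.7) holds throughout the stage. With (3.5) it gives

$$|r-1|\le K(\omega_{i-1}+\omega_{i-1}^4/\mu_i)\to0.$$

So rejections eventually cease, and then $\Delta\ge\min\{\bar\Delta,D_i\}$ for a fixed $\bar\Delta>0$. By (2.3) and (3.5), condition (2.6) applies to all late steps.

Let $e=\|x_k-x_*\|$. By (2.6) and (3.3), $g(x_{k+1})=O(e^2)$ and $c(x_{k+1})=c(x_k^+)+O(e^3)$. If a vertical step is taken, then $c(x_k^+)=O(e^2)$. Otherwise (2.4b) holds and (2.4a) fails, so $\|c(x_k^+)\|=O(\mu_i)=O(\omega_i^2)=O(e^2)$. Now apply (3.1).

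(ii) Let $x_k$ be produced in stage $i$. Summing Lemma 3.3 over the stages gives $k\le K\mu_{i-1}^{-(\tau-2)/5}$. By (3.5), $\|x_k-x_*\|\le K\mu_{i-1}^{1/2}$. Eliminating $\mu_{i-1}$ proves the claim. ∎

## 4. Lower Bounds

Fix any one of the curves (2.1), (2.2), of order $q\ge2$, and use exact steps. Lemmas 4.1 and 4.2 provide problems on which the vertical step and the Newton step commit no error. Lemma 4.3 estimates the ratio, and Lemma 4.4 carries out the construction.

**Lemma 4.1.** *There is a real analytic function $c$, defined near a point $w_0\in\mathbb R^2$, with $c(w_0)=0$, $\nabla c(w_0)\ne0$ and the following properties. For $w$ near $w_0$, the point $\pi(w)=w+V(w)$ lies on $\Gamma=\{c=0\}$. For small steps from points of $\Gamma$ near $w_0$,*

$$k_1|h|^q\le|c(u(h))|\le k_2|h|^q\qquad(k_1,k_2>0). \tag{4.1}$$

*Proof.* For $\hat u$, let $c$ be the signed distance to the curve $w_2=w_1^3$, and let $w_0=0$. Then $\pi$ is the nearest point projection. At the origin $\nabla^2c=0$, so $|c(\hat u(h))|=|h|^3+O(h^4)$. At nearby points of $\Gamma$ the expansion again has no terms below degree three, and its cubic coefficient is nonzero by continuity.

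For $u^{(j)}$, use polar coordinates and let

$$c=\rho-\cos\vartheta .$$

Then $\Gamma$ is an arc of the circle $\|w\|^2=w^Te_1$. Let $w_0$ be its point with $\vartheta=\pi/4$. Write $C=\cos\vartheta$, $S=\sin\vartheta$ and $N=\rho^2+S^2$. In the orthonormal polar frame at $w$,

$$\nabla c=(1,S/\rho),\qquad e_1=(C,-S),\qquad \pi(w)=\frac\rho N\big(S^2+\rho C,\,-(\rho-C)S\big).$$

Expanding gives $\|\pi(w)\|^2=\rho^2/N=\pi(w)^Te_1$. Hence $\pi(w)\in\Gamma$.

On $\Gamma$ take $R=\|\nabla c\|=1/C$. The number $a_1=Z^T\nabla^2c\,Z$ is nonzero because $\Gamma$ has nonzero curvature. The number $a_2=Y^T\nabla^2c\,Z$ is the derivative of $R$ along $\Gamma$, so it is nonzero near $w_0$. The residuals $d_j=c(u^{(j)}(h))$ satisfy

$$d_0=\tfrac12a_1h^2+O(h^3),\qquad d_{j+1}=d_j\big(-a_2h/R+O(h^2)\big).$$

This gives (4.1). ∎

Let $t(w)$ be the arclength coordinate of $\pi(w)$ on $\Gamma$, with $t(w_0)=0$. It is analytic and 2-Lipschitz near $w_0$, and a full vertical step does not change it. Orient $Z$ in the direction of increasing $t$. A horizontal step from $\Gamma$ changes $t$ by an analytic function $\psi(t,h)=h+O(h^2)$, which is increasing in $h$.

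**Lemma 4.2.** *There are functions $\Phi_a(t)$, analytic in $(a,t)$ near $(0,0)$, with $\Phi_a(a)=\Phi_a'(a)=0$, $\Phi_a''(a)=1$ and*

$$t+\psi\big(t,-\Phi_a'(t)/\Phi_a''(t)\big)=a.$$

*Proof.* The equation $t+\psi(t,\zeta)=a$ has an analytic solution $\zeta=(a-t)+O((a-t)^2)$. Hence $-1/\zeta=1/(t-a)+J(t,a)$ with $J$ analytic. Define $\Phi_a$ by $\Phi_a(a)=0$ and

$$\Phi_a'(t)=(t-a)\exp\int_a^tJ(y,a)\,dy.$$

Then $\Phi_a''/\Phi_a'=-1/\zeta$. ∎

We call an exact step *truncated* if it is not the Newton step.

**Lemma 4.3.** *Let $f=\nu\Phi(t(w))$, where $\nu>0$, $\frac12\le\Phi''\le2$ and $\Phi'''$ is bounded. There is $K_1$, independent of $\nu$ and $\mu$, such that a sufficiently short exact step from $\Gamma$ satisfies*

$$|h|\le K_1(\mu|g|)^{1/(2q-1)}\quad\text{if it is accepted}, \tag{4.2}$$

$$|h|\ge4b(\mu)\quad\text{if it is rejected},\qquad b(\mu):=(\nu\mu)^{1/(2q-2)}/K_1. \tag{4.3}$$

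*Proof.* On $\Gamma$, $g$ and $H$ are the first two arclength derivatives of $f$. So $g=\nu\Phi'$ and $H=\nu\Phi''$. An exact step is a fraction of the Newton step. Hence $|g||h|/2\le-\varphi(h)\le|g||h|$ and $\nu|h|\le2|g|$. The change in $f$ is $\varphi(h)+O(|g|h^2+\nu|h|^3)=\varphi(h)(1+O(h))$. Therefore

$$1-r=\frac{c(u(h))^2}{2\mu|\varphi(h)|}+O(h). \tag{4.4}$$

For short steps, acceptance forces the fraction to be at most 1. This gives $k_1^2|h|^{2q-1}\le2\mu|g|$. Rejection forces it to be at least $(1-\eta_1)/2$. This gives $k_2^2|h|^{2q-2}\ge(1-\eta_1)\nu\mu/4$. ∎

If $q=2$, we require $\nu>K_1^2/k_1$. If $q\ge3$, any $\nu>0$ is allowed. In both cases

$$k_1b(\mu)^q>\mu\quad\text{for small }\mu. \tag{4.5}$$

**Lemma 4.4.** *Let $\nu$ be as above, and let $I$ be an infinite set of indices. For each of the two properties below there are a $C^\infty$ problem with $n=3$ and $m=1$, a regular minimizer $x_*$, and a nonempty open set of starting points from which $x_k\to x_*$ and the property holds.*

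*(T) For infinitely many $i\in I$ there is $k=k(i)\to\infty$ with $\|x_k-x_*\|\le3\omega_{i-1}/\nu$ and*

$$\|x_{k+l}-x_*\|\ge\frac{\omega_{i-1}}{12\nu}\quad\text{for }\ 0\le l\le L_i:=\frac1{8K_1\nu}\Big(\frac{\omega_{i-1}^{2q-2}}{\mu_i}\Big)^{1/(2q-1)} .$$

*(W) For infinitely many $i\in I$ there is $k=k(i)\to\infty$ with $\|x_k-x_*\|\le K(\omega_i+\mu_i)$ and $\|x_{k+1}-x_*\|\ge\mu_i/K$.*

*Proof.* Write $x=(w,s)\in\mathbb R^2\times\mathbb R$. Use the constraint $c(w)$ of Lemma 4.1 and an objective $f=F(t(w),s)$. We say that $x$ lies *over* $(t(w),s)$. On the feasible cylinder, $g=\nabla F$ and $H=\nabla^2F$. For a *center* $P=(P_1,P_2)$ let

$$F_P(t,s)=\nu\big[\Phi_{P_1}(t)+\tfrac12(s-P_2)^2\big].$$

For this objective, the Newton step from a feasible point lands over $P$, by Lemma 4.2. Its length is at most $2\|g\|/\nu$. Formula (4.4) remains valid for it, because the model is exact in $s$. A step in the $s$ direction, from any point, leaves $c$ unchanged and has $r=1$.

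We work in a small neighborhood of $(w_0,0)$ and keep $F$ close to $F_{(0,0)}$ in $C^2$, so that $H\succ0$ and $|\lambda|\le\sigma$ there. Test (2.4) then reads $\|g\|\le\omega_i$, $|c|\le\mu_i$. A full vertical step lowers $p_\mu$ by exactly $c^2/(2\mu)$. The line search demands at most $\sigma(1+\sigma)c^2/\mu$, so it accepts this step.

*The start.* Begin with $F=F_{(0,0)}$. Take $\bar x$ over $(0,0)$ with $\mu_j<|c(\bar x)|<\mu_{j-1}$ for some large $j$. From any point close enough to $\bar x$, the first iteration occurs in stage $j$. It consists of a vertical step and a Newton step, and $r>\eta_2$ by (4.4). It lands over $(0,0)$.

The new value of $|c|$ is a continuous function of the starting value of $t$, and it vanishes only at $t=0$. So there is an open ball $U$ of starting points on whose closure $t\ne0$ and this value lies strictly between two fixed consecutive penalty parameters.

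*Moving the center.* Suppose that $F=F_P+\text{const}$ near $P$, and that an iterate has just landed over $P$ for the first time. Choose $\epsilon>0$ with two properties. First, $F=F_P+\text{const}$ on the disc of radius $\epsilon$ about $P$. Second, $f$ has not been evaluated over any point of that disc except $P$. At the start this can be done uniformly for $U$.

Let $\chi$ be a smooth function supported in the open unit disc and equal to 1 on the disc of radius $1/2$. For $\|P'-P\|<\epsilon/8$, replace $F$ by

$$F+\chi\big((\,\cdot-P)/\epsilon\big)\,\big[F_{P'}-F_P-F_{P'}(P)\big]. \tag{4.6}$$

The value at $P$ is unchanged, and no derivative of $f$ has yet been used over $P$. Hence the run so far is unchanged. The new function equals $F_{P'}+\text{const}$ within distance $\epsilon/2$ of $P$. The added term tends to zero in every $C^N$ norm as $P'\to P$.

If the next iteration occurs in stage $j$, it starts with radius at least $\min\{\Delta,D_j\}$, where $\Delta$ is the present radius. Either $j$ is the present stage or $\|g\|\le\omega_{j-1}$. By (2.3), this radius exceeds $2\|g\|/\nu$ whenever $P'-P$ is small enough. So the first trial step is the Newton step. We use three kinds of move.

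*Move S, applied when $c\ne0$.* Let $j$ be the first stage, from the present one on, with $\mu_j<|c|$. Take $P'=P+(0,\xi)$ with $\xi>0$ small and $\nu\xi\le\omega_j$. The next iteration occurs in stage $j$. It takes a vertical step and then the step $(0,\xi)$. It lands over $P'$ with $c=0$.

*Move T, applied when $c=0$.* Take a large $i\in I$. Choose $P'=P+(\xi,0)$, $\xi>0$, so that $\|g\|=\omega_{i-1}$ at the present iterate. Then

$$\omega_{i-1}/(2\nu)\le\xi\le2\omega_{i-1}/\nu, \tag{4.7}$$

and the next iteration occurs in stage $i$. The horizontal steps have no $s$ component, so Lemma 4.3 applies. All trial points lie over the segment from $P$ to $P'$.

A truncated step can occur only after a rejection in this stage. By (4.3) its length is at least $b(\mu_i)$. By (4.1) and (4.5) it leaves $|c|>\mu_i$. The stage therefore continues, and a vertical step restores feasibility. Each truncated step increases $t$ by at least $b(\mu_i)/2$ and stops short of $P'$. So eventually a Newton step is accepted. It lands over $P'$ with $c\ne0$. By (4.2), each iteration of this move increases $t$ by at most

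$$2K_1(\mu_i\omega_{i-1})^{1/(2q-1)}. \tag{4.8}$$

*Move W, applied when $c=0$.* Fix a small $\xi_2>0$ and then take a large $i\in I$. Choose $P'=P+(\xi_1,\xi_2)$ so that the Newton step leaves $|c|=\mu_i/2$. By (4.1) this is possible, with $\xi_1\to0$ as $i\to\infty$. Since $\|g\|\ge\nu\xi_2$, the stage in which this step is tried is bounded independently of $i$. Its ratio tends to 1 as $\xi_1\to0$, so it is accepted for large $i$.

Now apply (4.6) again at $P'$, with $\epsilon=\xi_2/2$ and the new center $P''=P'+(0,2\omega_i/\nu)$. The present iterate has $\|g\|=2\omega_i$ and $|c|=\mu_i/2$. The next iteration therefore occurs no later than stage $i$, and it takes no vertical step. Its Newton step is in the $s$ direction and lands over $P''$ with $|c|=\mu_i/2$.

*The limit.* Perform the moves S, T, S, T, … for (T), and S, W, S, W, … for (W). After the first move, all runs from $U$ have the same iterate, stage and radius. Make each displacement of the center at most one tenth of the previous one. Also make the $N$th term added in (4.6) smaller than $2^{-N}\epsilon_0$ in $C^{N+2}$, with $\epsilon_0$ small.

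The objectives converge to a $C^\infty$ function $F$, on which the algorithm performs the run just constructed. The centers converge to a point $P_*$ with $\nabla F(P_*)=0$ and $\nabla^2F(P_*)\succ0$. The feasible point $x_*$ over $P_*$ is a regular minimizer, and $x_k\to x_*$.

At the beginning of a move T, the error is at most $10\xi/9\le3\omega_{i-1}/\nu$. By (4.7) and (4.8), the next $\lfloor L_i\rfloor$ iterations increase $t$ by at most $\xi/2$. During them $|t-t(x_*)|\ge\xi/2-\xi/9$, so the error is at least $\xi/6$. This proves (T). The last two iterates of a move W give (W). ∎

**Theorem 4.1.** *Fix the parameters and initial radius of Algorithm 2.1, and use exact steps with a curve of order $q$. In each case below there is a $C^\infty$ problem with $n=3$ and $m=1$ on which the algorithm converges to a regular minimizer, from a nonempty open set of starting points, in the manner stated.*

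*(i) If $\mu_i/\omega_i^2$ is unbounded, convergence is not Q-quadratic.*

*(ii) If $q\ge3$ and $\omega_{i-1}^{2q-2}/\mu_i\not\to0$, convergence is not Q-superlinear.*

*(iii) Under the power rule with $\tau>q-1$,*

$$\limsup_{k\to\infty}\ k^{\frac{2q-1}{2(\tau-q+1)}}\,\|x_k-x_*\|>0 .$$

*Proof.* For (i), use (W) with a set $I$ along which $\mu_i/\omega_i^2\to\infty$.

For (ii), take $I$ along which $\omega_{i-1}^{2q-2}/\mu_i$ is bounded away from zero. Choose $\nu$ so small that $L_i\ge1$ on $I$. By (T), the ratio of successive errors is at least $1/36$ infinitely often.

For (iii), use (T). Here $L_i\asymp\mu_{i-1}^{-(\tau-q+1)/(2q-1)}\to\infty$. The iterate with index $k+\lfloor L_i\rfloor\ge\lfloor L_i\rfloor$ has error at least $\mu_{i-1}^{1/2}/(12\nu)$. Eliminating $\mu_{i-1}$ gives the claim. ∎

For $q=2$ and $\tau=6/5$, the exponent in (iii) is $15/2$. For $q=3$, Theorems 3.1 and 4.1 combine into our main result.

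**Theorem 4.2.** *Let $q=3$, and let the parameters be as in section 2, including (2.3). Every run of Algorithm 2.1 that converges to a regular minimizer does so Q-quadratically if and only if (1.2) holds. For given $\{\mu_i\}$, tolerances satisfying (1.2) exist if and only if*

$$\mu_{i-1}^2/\mu_i\to0.$$

*Under the power rule with $\tau>2$, every such run has error $O(k^{-5/(2\tau-4)})$, and $O$ cannot be replaced by $o$.*

*Proof.* Only the second assertion remains. Condition (1.2) gives $\mu_{i-1}^2=O(\omega_{i-1}^4)=o(\mu_i)$. For the converse, take $\omega_i=\mu_i^{1/2}$. ∎

## 5. An Analytic Example

The objectives of section 4 depend on the parameters. We now show that the quadratic rate is also lost on a fixed problem.

Let $q=3$, and use exact steps and the power rule. In the plane, take the constraint of Lemma 4.1 and the objective

$$f=\tfrac12t^2+\beta t^3,\qquad t=t(w). \tag{5.1}$$

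Then $x_*=w_0$ is a regular minimizer. A Newton step from $\Gamma$ maps $t$ to $(3\beta+\frac12\psi_{hh}(0,0))t^2+O(t^3)$. Choose $\beta$ so that this is $t^2+O(t^3)$.

Let $\mathcal S$ be the open set of points with $t>0$ and $|c|>2t^2$ in a sufficiently small neighborhood of $x_*$. The neighborhood may depend on the parameters and on the initial radius $\Delta_0$. Write $t_k=t(x_k)$ and $c_k=c(x_k)$, and take $\nu=1$ in Lemma 4.3.

**Lemma 5.1.** *If $x_0\in\mathcal S$, then $x_k\to x_*$. Every iteration takes a vertical step, and every nonempty stage ends with a Newton step. Moreover,*

$$t_k^2/2\le t_{k+1}<t_k,\qquad |c_{k+1}|\le Kt_{k+1}^{3/2}, \tag{5.2}$$

*and $|c_{k+1}|\asymp t_{k+1}^{3/2}$ after a Newton step.*

*Proof.* Near $x_*$ we have $|g|=|t|(1+o(1))$, and (2.4) reads $g^2\le\mu_i$, $|c|\le\mu_i$. A point with $g^2<|c|$ can therefore fail (2.4) only if it fails (2.4b). This applies to $x_0$.

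Suppose iteration $k$ takes a vertical step. Its horizontal step starts on $\Gamma$ and is a fraction of the Newton step. Monotonicity of $\psi$ gives the first part of (5.2). The second follows from $|c_{k+1}|\le Kt_k^3$. After a Newton step, $|c_{k+1}|\asymp t_k^3\asymp t_{k+1}^{3/2}$. Hence $g^2<|c|$ again.

By (4.3), the radius in stage $i$ is at least

$$\min\{\Delta_0,D_i,b(\mu_i)\}. \tag{5.3}$$

If the neighborhood is small, only late stages contain iterations. In such a stage the Newton length is $O(\omega_{i-1})$, which is less than $\min\{\Delta_0,D_i\}$. So a truncated step has length at least $b(\mu_i)$. By (4.5), the stage then continues with a vertical step. This completes the induction.

In a fixed stage, each iteration either lowers $t$ by a fixed amount or at least halves it. By (5.2) the stage is finite. Hence $x_k\to x_*$. ∎

**Theorem 5.1.** *For problem (5.1), with $q=3$, exact steps and the power rule, the following hold for every $x_0\in\mathcal S$.*

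*(i) If $\tau<8/3$, convergence is Q-quadratic.*

*(ii) If $\tau>8/3$ and $\log_2\tau$ is irrational, there is no bound $\|x_k-x_*\|\le K\varrho^{2^k}$ with $\varrho<1$.*

*(iii) If $\tau>16/3$, then $\|x_k-x_*\|\ge k^{-20\tau^2/(3\tau-16)}/K$ for all large $k$.*

*Proof.* By (5.2), $\|x_k-x_*\|\asymp t_k$ for $k\ge1$.

(i) A late stage $i$ starts at a point produced by a Newton step, with $|c|\le\mu_{i-1}$. So $t\le K\mu_{i-1}^{2/3}=o(\mu_i^{1/4})$ throughout the stage. By (5.3) and (4.3), every Newton step fits in the trust region and is accepted.

(ii) Put $v_k=\log(2/t_k)$. By (5.2), $2^{-k}v_k$ is nonincreasing. If the stated bound held, its limit $A$ would be positive, and so $v_{k+1}/v_k\to2$.

For large $i$ we have $\log(1/\mu_i)=B\tau^i$ with $B>0$. The multiples of $\log_2\tau$ are dense modulo 1. Hence there are arbitrarily large pairs $(k,i)$ for which $A2^k/(B\tau^{i-1})$ lies in a fixed compact subinterval of $(2/3,\tau/4)$. Along these pairs,

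$$t_k=o(\mu_{i-1}^{2/3}),\qquad \mu_i=o(t_k^4).$$

By the first relation and (5.2), $x_k$ passes the tests of all stages before $i$. The next iteration therefore uses a penalty parameter at most $\mu_i$. By (4.2) and the second relation, its horizontal step is $o(t_k)$. Thus $v_{k+1}/v_k\to1$ along these pairs, a contradiction.

(iii) If iteration $k\ge1$ occurs in stage $i$, then $|c_k|>\mu_i$. By (5.2), $t_k\ge\mu_i^{2/3}/K$, and so $t_{k+1}\ge\mu_i^{4/3}/K$.

A late stage $i$ therefore starts with $t\ge\mu_{i-1}^{4/3}/K$, which is much larger than $\omega_i$. The stage must at least halve $t$. By (4.2), this takes at least

$$(t^4/\mu_i)^{1/5}/K\ \ge\ \mu_i^{-(3\tau-16)/(15\tau)}/K$$

iterations. An iterate $x_k$ produced in stage $i+1$ has index at least this large, and $t_k\ge\mu_i^{4\tau/3}/K$. Eliminating $\mu_i$ proves the claim. ∎

## 6. Concluding Remarks

The two conditions in (1.2) guard against different failures. The first ensures that a vertical step is skipped only when the residual is already quadratically small. The second ensures that the penalty incurred by a curved Newton step, of order $\|h\|^6/\mu$, is negligible beside the predicted decrease, of order $\|h\|^2$. Under the power rule they are compatible exactly when $\tau<2$. By Theorem 4.1(iii), no fixed number of further corrections in (2.1) makes every exponent safe.

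Our results are local, and we have not revisited the global theory of [4]. We have proved matching upper bounds only for the two curves of order three. The examples that place the threshold at 2 are $C^\infty$, and they are slow only along a subsequence of iterates. For analytic problems, Theorems 3.1 and 5.1 show that the infimum of the exponents at which the quadratic rate can fail lies in $[2,8/3]$. We do not know its value.

## References

[1] S. Brooks, "Higher-order corrections to optimisers based on Newton's method", arXiv preprint (2023).

[2] R.H. Byrd and J. Nocedal, "An analysis of reduced Hessian methods for constrained optimization", *Mathematical Programming* 49 (1991) 285–323.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, "Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization", arXiv:1709.07180 (2017).

[4] T.F. Coleman and W. Yuan, "A new trust region algorithm for equality constrained optimization", technical report, Cornell University (1995).

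[5] T.F. Coleman and D.C. Sorensen, "A note on the computation of an orthonormal basis for the null space of a matrix", *Mathematical Programming* 29 (1984) 234–242.

[6] J.-P. Dussault, "Numerical stability and efficiency of penalty algorithms", *SIAM Journal on Numerical Analysis* 32 (1995) 296–317.

[7] N.I.M. Gould, "On the convergence of a sequential penalty function method for constrained minimization", *SIAM Journal on Numerical Analysis* 26 (1989) 107–128.

[8] N.I.M. Gould, D. Orban, A. Sartenaer and Ph.L. Toint, "Superlinear convergence of primal-dual interior point algorithms for nonlinear programming", *SIAM Journal on Optimization* 11 (2001) 974–1002.

[9] F. Goyens and G.N. Grapiglia, "Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints", arXiv:2601.02134 (2026).

[10] N. Maratos, "Exact penalty function algorithms for finite dimensional and control optimization problems", Ph.D. thesis, University of London (1978).

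[11] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[12] M.K. Transtrum and J.P. Sethna, "Geodesic acceleration and the small-curvature approximation for nonlinear least squares", arXiv:1207.4999 (2012).

[13] Y. Yuan, "An example of only linear convergence of trust region algorithms for non-smooth optimization", *IMA Journal of Numerical Analysis* 4 (1984) 327–335.
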